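\documentclass{amsart}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\newtheorem{mytheo}{Theorem}[section]
\newtheorem{mylem}{Lemma}[section]
\newtheorem{myprop}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{myrem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title[A Short Proof of Deviation Inequalities]{A Short Proof of Deviation Inequalities for the Spectral Norm of Structured Random Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}


\keywords{contraction principle, deviation inequality, entrywise power, Gaussian concentration, spectral norm}

\begin{abstract}
We give a short, self-contained proof of the deviation inequalities of Dai and Su for the spectral norm of a symmetric random matrix $(b_{ij}\xi_{ij})$, where the $\xi_{ij}$, $i\ge j$, are independent and centered with $L_p$ norms of order $p^{1/\alpha}$. The lower bound is proved for every $\alpha>0$ and the upper bound for $0<\alpha\le 2$. For $\alpha>2$ we show that the upper bound as originally stated is false, and we prove it with the best possible exponent, which is $2$. The main step is deterministic: for $q\ge1$, the $q$-th root of the spectral norm of the signed entrywise $q$-th power of a matrix is $1$-Lipschitz in the Hilbert--Schmidt norm. This replaces the comparison of weak and strong moments.
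\end{abstract}

\maketitle

\section{Introduction and Main Result}

A basic problem in nonasymptotic random matrix theory is to describe the norm of a matrix whose entries are independent but have different sizes. The usual model is the structured random matrix: an $n\times n$ symmetric matrix $X=(b_{ij}\xi_{ij})$, in which the $b_{ij}\ge0$ are fixed and $\{\xi_{ij}, i\ge j\}$ are independent. We are concerned with the tails of its spectral norm $\Vert X\Vert$, and begin by recalling what is known about the mean.

For standard Gaussian $\xi_{ij}$, Bandeira and van Handel \cite{BvH} proved
\begin{align*}
\E\Vert X\Vert\le C\Big(\max_i\sqrt{\sum_j b_{ij}^2}+\max_{ij}b_{ij}\sqrt{\log n}\Big)
\end{align*}
with a universal constant $C$. Lata{\l}a, van Handel and Youssef \cite{LvHY} then found the exact order of $\E\Vert X\Vert$ for arbitrary coefficients. For $0<\alpha\le2$, their result covers all centered variables that satisfy
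\begin{align}\label{Eq_def}
\theta_1p^{1/\alpha}\le(\E|\xi|^p)^{1/p}\le\theta_2p^{1/\alpha}\quad\text{for all } p\ge1.
\end{align}
Following \cite{DS}, for any $\alpha,\theta_1,\theta_2>0$ we call a centered variable satisfying \eqref{Eq_def} \emph{$\alpha$-exponential with parameters $\theta_1,\theta_2$}.

Upper bounds for the tails in non-Gaussian settings were given in \cite{APSS,DSW}. Dai and Su \cite[Theorem 1.1]{DS} stated upper and lower bounds on the scale $\max_{ij}b_{ij}$. Their proof combines the comparison of weak and strong moments of Lata{\l}a and Strzelecka \cite{LS} with moment estimates for sums of variables with logconcave tails \cite{GK} and logconvex tails \cite{HMO}. For $\alpha\ge1$ they give a second argument, based on Talagrand's two-level concentration inequality \cite[Theorem 4.19]{Ledoux}. The later moment and tail bounds in \cite[Corollary 12]{LS2} and \cite[Theorem 1.3]{Meller} also rely on \cite{LS}.

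Our purpose is to prove the following theorem without any of these results.

\begin{mytheo}\label{Theo_main}
Let $\alpha>0$ and $\beta=\min\{\alpha,2\}$. Let $X=(b_{ij}\xi_{ij})$ be an $n\times n$ symmetric random matrix, with $b_{ij}\ge0$ not all zero and with $\{\xi_{ij},i\ge j\}$ independent and $\alpha$-exponential with parameters $\theta_1,\theta_2$. Then for every $t\ge0$,
\begin{align}\label{Eq_upper}
\PP\big\{\Vert X\Vert\ge C_1\E\Vert X\Vert+t\max_{ij}b_{ij}\big\}\le C_2\exp(-c_1t^{\beta})
\end{align}
and
\begin{align}\label{Eq_lower}
\PP\big\{\Vert X\Vert\ge C_3\E\Vert X\Vert+t\max_{ij}b_{ij}\big\}\ge C_4\exp(-c_2t^{\alpha}).
\end{align}
The constants are positive, depend only on $\alpha,\theta_1,\theta_2$, and satisfy $C_3<C_1$, $C_4<C_2$, $c_1<c_2$.
\end{mytheo}

\begin{myrem}
For $0<\alpha\le2$ this is the full theorem of Dai and Su, and \eqref{Eq_lower} is their lower bound for every $\alpha>0$. For $\alpha>2$, the January 2024 version of \cite{DS}, to which we refer throughout, states \eqref{Eq_upper} with $t^\alpha$ in place of $t^2$. That statement is false. Proposition \ref{Prop_counter} shows that no exponent larger than $2$ is possible, even for Wigner matrices.
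\end{myrem}

The proof for $\alpha\le2$ runs as follows. By the contraction principle we may take $\xi_{ij}=\sgn(g_{ij})|g_{ij}|^{2/\alpha}$, with $g_{ij}$ standard Gaussian. For $\alpha<2$ the norm $\Vert X\Vert$ is not a Lipschitz function of $(g_{ij})$, since its gradient grows with the largest entry of $X$. But the largest entry is at most $\Vert X\Vert$ itself, and this forces $\Vert X\Vert^{\alpha/2}$ to be Lipschitz (Lemma \ref{Lem_power}). Gaussian concentration then gives the upper bound. No weak moments have to be computed, and there is no case distinction at $\alpha=1$.

Lemmas \ref{Lem_tails}--\ref{Lem_gauss} are known, and we prove them so that the argument is complete. Modeling heavy-tailed entries by functions of Gaussians is also a known device \cite{BvH,LvHY}. Fresen \cite{Fresen} discusses in general the use of Gaussian concentration after a change of variables and composition with an increasing function. The closest precedent for taking a root is \cite[Proposition 2.1]{LS}, where this is done by H\"older duality for norms that are invariant under changes of sign of the coordinates; see also the treatment of the largest entry in the proof of \cite[Corollary 9]{LS2}. The spectral norm has no such invariance, and in \cite{LS} removing that assumption takes a separate argument with Bernoulli processes. Our contribution is the observation that Lemma \ref{Lem_power} allows the root to be taken directly.

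\section{Preliminaries}

\subsection{Notations}
The $L_p$ norm of a random variable $\xi$ is $\Vert\xi\Vert_p=(\E|\xi|^p)^{1/p}$. For a real matrix $A=(a_{ij})$ we put $\Vert A\Vert_{\HS}=(\sum_{ij}a_{ij}^2)^{1/2}$, so that
\begin{align}\label{Eq_sandwich}
\max_{ij}|a_{ij}|\le\Vert A\Vert\le\Vert A\Vert_{\HS}.
\end{align}
For $\varphi:\mathbb{R}\to\mathbb{R}$, the matrix $(\varphi(a_{ij}))$ is denoted by $\varphi[A]$.

From now on $C$ and $c$ are positive constants that depend only on $\alpha,\theta_1,\theta_2$ and may change from line to line. The letter $g$ stands for a standard Gaussian variable. By the identity $\E|g|^r=2^{r/2}\Gamma(\frac{r+1}{2})/\sqrt\pi$ and Stirling's formula, $\Vert g\Vert_p\le C\sqrt p$ for $p\ge1$, and $\sgn(g)|g|^{2/\alpha}$ is $\alpha$-exponential with parameters depending only on $\alpha$.

\subsection{Tails and Moments}
We use the Paley--Zygmund inequality in the form
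\begin{align}\label{Eq_PZ}
\PP\{W\ge\tfrac12\E W\}\ge\frac{(\E W)^2}{4\E W^2}\qquad(W\ge0,\ 0<\E W^2<\infty).
\end{align}
The next lemma is standard; for (ii), compare \cite[Lemma 4.6]{LvHY}.

\begin{mylem}\label{Lem_tails}
Let $t\ge0$.

\textup{(i)} If $\Vert Z\Vert_p\le m+\theta p^{1/\gamma}$ for all $p\ge1$, where $m\ge0$ and $\theta,\gamma>0$, then
\begin{align*}
\PP\{|Z|\ge em+t\}\le\exp\Big(1-\Big(\frac{t}{e\theta}\Big)^{\gamma}\Big).
\end{align*}

\textup{(ii)} If $\xi$ satisfies \eqref{Eq_def}, then $ce^{-t^\alpha/c}\le\PP\{|\xi|\ge t\}\le e^{1-ct^\alpha}$.
\end{mylem}

\begin{proof}
(i) Put $p=(t/(e\theta))^\gamma$. If $p<1$ the bound exceeds $1$. Otherwise $em+t\ge e\Vert Z\Vert_p$, and Markov's inequality bounds the probability by $e^{-p}$.

(ii) The upper bound follows from (i). For the lower bound put $p=1+(2t/\theta_1)^\alpha$, so that $t^p\le\frac12\E|\xi|^p$. By \eqref{Eq_PZ} with $W=|\xi|^p$,
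\[
\PP\{|\xi|\ge t\}\ge\frac14\Big(\frac{\Vert\xi\Vert_p}{\Vert\xi\Vert_{2p}}\Big)^{2p}\ge\frac14\Big(\frac{\theta_1}{2^{1/\alpha}\theta_2}\Big)^{2p}\ge ce^{-t^\alpha/c}.\qedhere
\]
\end{proof}

\subsection{Contraction Principle}
The following form of the contraction principle lets us choose the distribution of the entries; compare \cite[Lemma 4.6]{LT} and \cite[Lemma 4.7]{LvHY}.

\begin{mylem}\label{Lem_contraction}
Let $(\xi_i)_{i\le d}$ and $(\eta_i)_{i\le d}$ each be a sequence of independent $\alpha$-exponential variables with parameters $\theta_1,\theta_2$. For all vectors $v_1,\dots,v_d$ in a normed space and all $p\ge1$,
\begin{align*}
\Big(\E\Big\Vert\sum_i\xi_iv_i\Big\Vert^p\Big)^{1/p}\le C\Big(\E\Big\Vert\sum_i\eta_iv_i\Big\Vert^p\Big)^{1/p}.
\end{align*}
\end{mylem}

\begin{proof}
Take $(\xi_i)$, $(\eta_i)$ and a copy $(\eta_i')$ of $(\eta_i)$ to be independent. The variable $\zeta_i=\eta_i-\eta_i'$ is symmetric, and by the inequalities of Jensen and Minkowski it is $\alpha$-exponential with parameters $\theta_1,2\theta_2$. Lemma \ref{Lem_tails}(ii) therefore gives $K=K(\alpha,\theta_1,\theta_2)\ge1$ such that
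\begin{align}\label{Eq_domination}
\PP\{|\xi_i|\ge t\}\le K\,\PP\{K|\zeta_i|\ge t\},\qquad t\ge0.
\end{align}

We claim that $\E f(\xi_i)\le\E f(2K^2\zeta_i)$ for every convex $f:\mathbb{R}\to\mathbb{R}$. Both variables are centered, so after subtracting a supporting line at $0$ we may assume $f\ge f(0)=0$. Then $h(t)=f(t)+f(-t)$ is nondecreasing on $[0,\infty)$, and integrating \eqref{Eq_domination} against $dh(t)$ gives the second inequality in
\begin{align*}
\E f(\xi_i)\le\E h(|\xi_i|)\le K\,\E h(K|\zeta_i|)=2K\,\E f(K\zeta_i)\le\E f(2K^2\zeta_i).
\end{align*}
The last inequality holds because $\lambda f(x)\le f(\lambda x)$ for $\lambda\ge1$. This proves the claim.

Apply the claim to the convex function $x\mapsto\Vert\sum_ix_iv_i\Vert^p$, one coordinate at a time with the others fixed. We get $\E\Vert\sum_i\xi_iv_i\Vert^p\le\E\Vert2K^2\sum_i\zeta_iv_i\Vert^p$, and Minkowski's inequality yields the lemma with $C=4K^2$.
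\end{proof}

\subsection{Gaussian Concentration}
We need the classical Gaussian concentration inequality only for moments. The proof below is due to Maurey and Pisier \cite{Pisier}.

\begin{mylem}\label{Lem_gauss}
Let $G$ be a standard Gaussian vector in $\mathbb{R}^d$ and let $F:\mathbb{R}^d\to\mathbb{R}$ be $L$-Lipschitz in the Euclidean norm. Then $\Vert F(G)-\E F(G)\Vert_p\le\frac\pi2L\Vert g\Vert_p$ for all $p\ge1$.
\end{mylem}

\begin{proof}
Convolution approximates $F$ uniformly by smooth $L$-Lipschitz functions, so assume that $F$ is smooth. Let $G'$ be an independent copy of $G$. For each $s$, the vector $G_s=G\sin s+G'\cos s$ and its derivative $\dot G_s=G\cos s-G'\sin s$ are independent standard Gaussian vectors. Given $G_s$, the variable $\langle\nabla F(G_s),\dot G_s\rangle$ is thus a centered Gaussian of variance at most $L^2$. By the inequalities of Jensen and Minkowski,
\begin{align*}
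\Vert F(G)-\E F(G)\Vert_p&\le\Vert F(G)-F(G')\Vert_p\\
&\le\int_0^{\pi/2}\big\Vert\langle\nabla F(G_s),\dot G_s\rangle\big\Vert_p\,ds\le\frac\pi2L\Vert g\Vert_p.\qedhere
\end{align*}
\end{proof}

\subsection{Entrywise Powers}
The next lemma takes the place of the comparison of weak and strong moments.

\begin{mylem}\label{Lem_power}
Let $q\ge1$ and $\varphi(x)=\sgn(x)|x|^q$. For all real matrices $A,H$ of the same size,
\begin{align*}
\Vert\varphi[A+H]\Vert^{1/q}\le\Vert\varphi[A]\Vert^{1/q}+\Vert H\Vert_{\HS}.
\end{align*}
That is, $A\mapsto\Vert\varphi[A]\Vert^{1/q}$ is $1$-Lipschitz in the Hilbert--Schmidt norm.
\end{mylem}

\begin{proof}
Put $a=\Vert\varphi[A]\Vert^{1/q}$ and $\delta=\Vert H\Vert_{\HS}$, and assume $\delta>0$. By \eqref{Eq_sandwich}, $|a_{ij}|\le a$ and $|h_{ij}|\le\delta$. Since $\varphi'(x)=q|x|^{q-1}$,
\begin{align*}
|\varphi(a_{ij}+h_{ij})-\varphi(a_{ij})|\le|h_{ij}|\int_0^1q(a+s\delta)^{q-1}\,ds=\frac{|h_{ij}|}{\delta}\big((a+\delta)^q-a^q\big).
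\end{align*}
Summing the squares and using \eqref{Eq_sandwich} again, we obtain
\[
\Vert\varphi[A+H]\Vert\le a^q+\Vert\varphi[A+H]-\varphi[A]\Vert_{\HS}\le(a+\delta)^q.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{Theo_main}}

\begin{proof}[Proof of Theorem \ref{Theo_main}]
By scaling, assume $\max_{ij}b_{ij}=1$. Put $q=2/\beta\ge1$ and $m=\E\Vert X\Vert$.

\smallskip
\emph{A Gaussian model.} Let $G=(g_{ij})_{i\ge j}$ be a standard Gaussian vector, set $g_{ji}=g_{ij}$, and define $Y=(b_{ij}\varphi(g_{ij}))$, where
\begin{align*}
\varphi(x)=
\begin{cases}
\sgn(x)|x|^{2/\alpha},&\alpha\le2,\\
\sgn(x)\min\{|x|,|x|^{2/\alpha}\},&\alpha>2.
\end{cases}
\end{align*}
In both cases $|\varphi(x)|\le|x|^{2/\alpha}$, with equality for $|x|\ge1$. Conditioning on $\{|g|\ge1\}$ increases the moments of $|g|$, so
\begin{align*}
\PP\{|g|\ge1\}\,\E|g|^{2p/\alpha}\le\E|\varphi(g)|^p\le\E|g|^{2p/\alpha}.
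\end{align*}
Hence the symmetric variable $\varphi(g)$ is $\alpha$-exponential with parameters depending only on $\alpha$. After decreasing $\theta_1$ and increasing $\theta_2$, we may use the same parameters for $\varphi(g)$ and the $\xi_{ij}$.

The function $F(G)=\Vert Y\Vert^{1/q}$ is $\sqrt2$-Lipschitz. For $\alpha\le2$ this is Lemma \ref{Lem_power}, because $Y=\varphi[(b_{ij}^{1/q}g_{ij})]$, $b_{ij}\le1$, and each coordinate of $G$ occurs in at most two entries. For $\alpha>2$ it follows from \eqref{Eq_sandwich}, because $q=1$ and $\varphi$ is $1$-Lipschitz.

\smallskip
\emph{The upper bound.} By Jensen's inequality, $(\E F(G))^q\le\E\Vert Y\Vert$. Lemma \ref{Lem_gauss} therefore gives, for $p\ge1$,
\begin{align*}
(\E\Vert Y\Vert^p)^{1/p}=\Vert F(G)\Vert_{pq}^q\le\big(\E F(G)+C\sqrt{pq}\big)^q\le C\big(\E\Vert Y\Vert+p^{1/\beta}\big).
\end{align*}
By Lemma \ref{Lem_contraction}, used once in each direction, $(\E\Vert X\Vert^p)^{1/p}\le C(\E\Vert Y\Vert^p)^{1/p}$ and $\E\Vert Y\Vert\le Cm$. Thus
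\begin{align}\label{Eq_moments}
(\E\Vert X\Vert^p)^{1/p}\le C\big(m+p^{1/\beta}\big),\qquad p\ge1,
\end{align}
and Lemma \ref{Lem_tails}(i) gives \eqref{Eq_upper} with $C_2=e$.

\smallskip
\emph{The lower bound.} Choose $k,l$ with $b_{kl}=1$. Then $\Vert X\Vert\ge|\xi_{kl}|$, so $m\ge\theta_1$. Now \eqref{Eq_moments} gives $\E\Vert X\Vert^2\le Cm^2$, and \eqref{Eq_PZ} gives $\PP\{\Vert X\Vert\ge m/2\}\ge c$. Since $m/4+t\le\max\{m/2,2t\}$, Lemma \ref{Lem_tails}(ii) yields
\begin{align*}
\PP\{\Vert X\Vert\ge m/4+t\}\ge\min\big\{\PP\{\Vert X\Vert\ge m/2\},\ \PP\{|\xi_{kl}|\ge2t\}\big\}\ge C_4e^{-c_2t^\alpha}.
\end{align*}
This is \eqref{Eq_lower} with $C_3=1/4$. Taking $t=0$ shows that $C_4\le1<C_2$. Finally, we may enlarge $C_1$ and $c_2$ so that $C_3<C_1$ and $c_1<c_2$.
\end{proof}

\section{Discussion}

We first show that the exponent in \eqref{Eq_upper} cannot be improved when $\alpha>2$.

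\begin{myprop}\label{Prop_counter}
Let $\alpha>2$, $b_{ij}=1$ and $\xi_{ij}=\sgn(g_{ij})|g_{ij}|^{2/\alpha}$, where $\{g_{ij},i\ge j\}$ are independent standard Gaussians. If $\gamma>2$, there are no constants $C_1,C_2,c_1>0$ such that
\begin{align*}
\PP\{\Vert X\Vert\ge C_1\E\Vert X\Vert+t\}\le C_2\exp(-c_1t^\gamma)\quad\text{for all } n\ge1,\ t\ge0.
\end{align*}
\end{myprop}

\begin{proof}
In $\operatorname{Tr}X^4=\sum_{i,j,k,l}\xi_{ij}\xi_{jk}\xi_{kl}\xi_{li}$, the terms with four distinct indices have mean zero, and at most $6n^3$ terms remain. By H\"older's inequality,
\begin{align*}
(\E\Vert X\Vert)^4\le\E\operatorname{Tr}X^4\le6n^3\,\E\xi_{11}^4.
\end{align*}
For any fixed $C_1$ we thus have $C_1\E\Vert X\Vert\le n/2$ when $n$ is large. If all entries of $X$ are at least $1$, then testing on the vector $(1,\dots,1)$ gives $\Vert X\Vert\ge n$. With $\rho=\PP\{g\ge1\}$, it follows that for large $n$
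\begin{align*}
\PP\{\Vert X\Vert\ge C_1\E\Vert X\Vert+n/2\}\ge\rho^{n(n+1)/2}.
\end{align*}
Since $\gamma>2$, the right side eventually exceeds $C_2\exp(-c_1(n/2)^\gamma)$.
\end{proof}

Both arguments in \cite{DS} absorb a term of order $p^{1/2}$ into one of order $p^{1/\alpha}$, and this is the step that requires $\alpha\le2$. The same threshold for the growth of moments is noted in \cite[Remark 1.5]{LS}.

We close with two remarks on what else the proof gives.

\begin{myrem}
For $0<\alpha\le2$, combining \eqref{Eq_moments} with Jensen's inequality and $\Vert X\Vert\ge\max_{ij}b_{ij}|\xi_{ij}|$ recovers the moment estimate of \cite{DS}: for all $p\ge1$,
\begin{align*}
c\big(\E\Vert X\Vert+p^{1/\alpha}\max_{ij}b_{ij}\big)\le(\E\Vert X\Vert^p)^{1/p}\le C\big(\E\Vert X\Vert+p^{1/\alpha}\max_{ij}b_{ij}\big).
\end{align*}
Moreover, the only property of the spectral norm used in Sections 2 and 3 is \eqref{Eq_sandwich}. This estimate and Theorem \ref{Theo_main} therefore hold for every norm satisfying \eqref{Eq_sandwich}, such as the Schatten $r$-norms with $r\ge2$.
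\end{myrem}

\begin{myrem}
Theorem \ref{Theo_main} remains true if the $\xi_{ij}$ satisfy \eqref{Eq_def} but are not centered. Indeed, $|\E\xi_{ij}|\le\theta_2$, so by Lemma \ref{Lem_tails}(ii),
\begin{align*}
2\theta_2p^{1/\alpha}\ge\Vert\xi_{ij}-\E\xi_{ij}\Vert_p\ge\max\big\{\theta_1p^{1/\alpha}-\theta_2,\ \theta_2\PP\{|\xi_{ij}|\ge2\theta_2\}\big\}\ge cp^{1/\alpha}.
\end{align*}
Hence \eqref{Eq_moments} holds for $X-\E X$, and then for $X$ because $\Vert\E X\Vert\le\E\Vert X\Vert$. The passage from \eqref{Eq_moments} to the two tail bounds does not use centering.
\end{myrem}

\begin{thebibliography}{99}

\bibitem{APSS} Adamczak, R., Prochno, J., Strzelecka, M., Strzelecki, M. (2024). Norms of structured random matrices. \emph{Math. Ann.} \textbf{388}. arXiv:2112.14413.

\bibitem{BvH} Bandeira, A. S., van Handel, R. (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. \emph{Ann. Probab.} \textbf{44} 2479--2506.

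\bibitem{DS} Dai, G., Su, Z. (2024). Deviation inequalities for the spectral norm of structured random matrices. arXiv:2401.09263, version of January 2024.

\bibitem{DSW} Dai, G., Su, Z., Wang, H. (2022). Tail bounds on the spectral norm of sub-exponential random matrices. arXiv:2212.07600.

\bibitem{Fresen} Fresen, D. J. (2018). Variations and extensions of the Gaussian concentration inequality. arXiv:1812.10938.

\bibitem{GK} Gluskin, E. D., Kwapie\'n, S. (1995). Tail and moment estimates for sums of independent random variables with logarithmically concave tails. \emph{Studia Math.} \textbf{114} 303--309.

\bibitem{HMO} Hitczenko, P., Montgomery-Smith, S. J., Oleszkiewicz, K. (1997). Moment inequalities for sums of certain independent symmetric random variables. \emph{Studia Math.} \textbf{123} 15--42.

\bibitem{LS} Lata{\l}a, R., Strzelecka, M. (2018). Comparison of weak and strong moments for vectors with independent coordinates. \emph{Mathematika} \textbf{64} 211--229. arXiv:1612.02407.

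\bibitem{LS2} Lata{\l}a, R., Strzelecka, M. (2025). Operator $\ell_p\to\ell_q$ norms of Gaussian matrices. arXiv:2502.02186.

\bibitem{LvHY} Lata{\l}a, R., van Handel, R., Youssef, P. (2018). The dimension-free structure of nonhomogeneous random matrices. \emph{Invent. Math.} \textbf{214} 1031--1080.

\bibitem{Ledoux} Ledoux, M. (2001). \emph{The Concentration of Measure Phenomenon}. Mathematical Surveys and Monographs 89. American Mathematical Society, Providence.

\bibitem{LT} Ledoux, M., Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer, Berlin.

\bibitem{Meller} Meller, R. (2026). Two-sided estimates for the spectral norm of matrices with independent entries. arXiv:2612.28522.

\bibitem{Pisier} Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis (Varenna, 1985)}, Lecture Notes in Math. 1206, 167--241. Springer, Berlin.

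\end{thebibliography}

\end{document}
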